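\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assu}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GD}{{\Gamma_D}}
\newcommand{\GN}{{\Gamma_N}}
\newcommand{\pO}{\partial\Omega}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\tom}{\widetilde{\Omega}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\essinf}{ess\,inf}

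\title{Local exact controllability of the three-dimensional thermistor problem along almost every $C^m$ current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the temperature in the three-dimensional thermistor problem with mixed boundary conditions can be steered exactly by the boundary current alone. The geometry and the coefficients are smooth, the heat conductivity is constant, and the electric conductivity is any smooth positive function of the temperature. We prove local exact controllability, in any time, to every trajectory whose current satisfies a quantitative roughness condition on an arbitrarily small boundary patch. The trajectory need not be small, and the correction of the current is smooth and supported in the patch. For each finite $m$, almost every current of class $C^m$, in the sense of prevalence, satisfies the condition. For a fixed rough current profile, every heated steady state connected to the unheated one can be reached exactly, in sufficiently large time, from every continuous initial temperature. Some condition on the current is necessary: along the uniform current in a spherical shell, even approximate controllability can fail.
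\end{abstract}

\noindent\textbf{Key words.} Thermistor problem, exact controllability, mixed boundary conditions, Carleman estimates

\noindent\textbf{AMS subject classifications.} 93B05, 93B07, 93C20, 35M33

\section{Introduction}

The subject of this paper is the exact controllability of the \emph{thermistor problem}
\begin{align}
\partial_t\theta-\Delta\theta&=\sigma(\theta)|\nabla\varphi|^2 &&\text{in } Q:=\Omega\times(T_0,T_1),\label{e-first}\\
\partial_\nu\theta+\alpha\theta&=\alpha\theta_l &&\text{on } \pO\times(T_0,T_1),\\
\theta(T_0)&=\theta_0 &&\text{in }\Omega,\\[0.5em]
-\dive(\sigma(\theta)\nabla\varphi)&=0 &&\text{in } Q,\\
\sigma(\theta)\partial_\nu\varphi&=u &&\text{on } \Sigma_N:=\GN\times(T_0,T_1),\\
\varphi&=0 &&\text{on } \GD\times(T_0,T_1).\label{e-last}
\end{align}
The unknowns are the temperature $\theta$ and the electric potential $\varphi$ in a body $\Omega\subset\R^3$ with outer normal $\nu$. The electric conductivity $\sigma$, the heat transfer coefficient $\alpha$ and the ambient temperature $\theta_l$ are given. The body is grounded on $\GD$, and the only control is the current density $u$ on the remaining part $\GN$ of the boundary. Given a reference current $\bar u$ with temperature $\bar\theta$, and a patch $\Gamma_c\subset\GN$, we want to solve the following problem:
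\begin{equation}\tag{C}\label{C}
\left.\begin{gathered}
\text{for each $\theta_0$ near $\bar\theta(T_0)$, find a current $u$ with $u=\bar u$ outside $\Gamma_c$}\\
\text{such that }\theta(T_1)=\bar\theta(T_1)\text{ in all of }\Omega.
\end{gathered}\quad\right\}
\end{equation}

The system describes resistance heating, as used in the hardening of steel. Meinlschmidt, Meyer and Rehberg \cite{MMR} minimize the distance of $\theta(T_1)$ from a desired temperature under the constraints $0\le u\le u_{\max}$ and $\theta\le\theta_{\max}$. They prove that optimal currents exist and derive an optimality system. This leaves open whether a prescribed temperature can actually be attained. Problem \eqref{C} asks whether a heating program which works for one initial temperature can be adjusted to give exactly the same outcome for all nearby ones.

There are good reasons for doubt. The control is a boundary datum of an elliptic equation and reaches the temperature only through a nonnegative quadratic source. Moreover, this source is in general unbounded along the curve where $\GD$ and $\GN$ meet. In fact, we show in \S\ref{s-example} that \eqref{C} can be unsolvable for $\sigma\equiv1$, $\bar u\equiv1$ and $\Gamma_c=\GN$, however long the time interval is.

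Our results show that such failures are exceptional among currents of finite smoothness. We assume throughout that $\Omega$, $\GD$, $\alpha$, $\theta_l$ and $\sigma>0$ are smooth, see Assumption~\ref{a-data}.
\begin{itemize}
\item Problem \eqref{C} is solvable whenever $\bar u$ is \emph{rough} on a piece of $\Gamma_c$ (Theorem~\ref{t-main}). Roughness means that $\bar u$ has $m$ bounded spatial derivatives for some $m\ge0$, while at most points and all small scales it fails to be smooth of order $m+\frac13$. The patch and the time interval are arbitrary. The reference solution has to exist on that interval, but need not be small.
\item For each $m$ there is a fixed nonnegative function $w\in C^m_c(\Gamma_c)$ such that, for \emph{every} current $u$ with $m$ bounded spatial derivatives on the patch, $u+\varsigma w$ is rough for almost all $\varsigma\in\R$ (Theorem~\ref{t-generic}).
\item For a rough time-independent profile of variable intensity, every heated steady state on the branch issuing from the unheated state can be reached exactly, in large time, from every continuous initial temperature. No stability is needed. Control and state constraints can be kept if the branch and the data satisfy them strictly (Theorem~\ref{t-steady}).
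\end{itemize}

The main idea can be read off from the adjoint system of \cite{MMR}. Its two components $\vartheta$ and $\psi$ belong to the temperature and the potential, and the control observes only $\psi$ on $\Gamma_c$. On $\GN$ they satisfy
\begin{equation}\label{e-idea}
\sigma(\bar\theta)\,\partial_\nu\psi=2\vartheta\,\bar u .
\end{equation}
If $\psi$ vanishes on $\Gamma_c$, then Dirichlet regularity makes the left-hand side smoother there than a rough $\bar u$. The factor $\vartheta$ is also smoother than $\bar u$, so it must vanish as well. One scalar observation thus yields the Cauchy data of both components. We prove a quantitative form of this statement and propagate it into $\Omega$ by a Carleman estimate. The singularity of the electric field at the edge of $\GD$ is exactly critical for this estimate, and it is absorbed by the second large parameter.

We turn to related work. For the analysis of the state system we refer to \cite{AC,LY}, and for its optimal control to \cite{HMRR,MMR}. The closest controllability results known to us are \cite{NNLC} for the parabolic--elliptic model and \cite{NYL} for a fully parabolic variant; see \cite{FLM} for earlier work on parabolic--elliptic systems. In \cite{NNLC,NYL}, small data are steered to zero by an additional source distributed in a subdomain. We know of no earlier result for the multidimensional problem in which the control is the boundary current. For coupled parabolic systems in several dimensions, null controllability by a single boundary control has been obtained under geometric control conditions \cite{AL} or in cylinders \cite{BBGO}. No such hypothesis is needed here. On the other hand, \cite{MMR,NYL} admit a temperature-dependent heat conductivity, and \cite{MMR} admits nonsmooth domains and coefficients. We do not treat these cases.

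Several ideas are borrowed. In finite dimensions, controllability of the linearization along generic inputs goes back to Sontag \cite{Sontag} and is related to Coron's return method \cite{Coron}. Nersesyan \cite{Ners} uses references that are irregular in time to obtain approximate controllability. Our use of \eqref{e-idea} is akin to boundary determination in the Calder\'on problem \cite{KV} and to inverse problems with a single singular source \cite{HLO}. The Carleman estimate follows the method of Fursikov and Imanuvilov \cite{FI}; see \cite{FGGP} for weak right-hand sides and \cite{CR} for a microlocal treatment of mixed boundary conditions. We prove the version we need. The iteration over shrinking time intervals is in the tradition of \cite{LR,ACU}, and the passage along steady states in that of \cite{CT,PZ}.

Assumptions and the definition of roughness are given in \S\ref{s-not}. The state system and its adjoint are analyzed in \S\ref{s-state}, and \S\ref{s-control} contains the controllability theorem and its proof. Almost every current and steady states are the topics of \S\ref{s-global}, followed by the counterexample in \S\ref{s-example}. Two linear estimates are proved in the appendices.

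\section{Notations and general assumptions}\label{s-not}

We write $J=(T_0,T_1)$, denote the surface measure by $\omega$, and omit $\Omega$ in the notation of function spaces. The norm of $L^p$ is $\|\cdot\|_p$. For a closed set $\Xi\subset\pO$, let $W^{1,q}_\Xi$ be the closure in $W^{1,q}$ of the smooth functions vanishing near $\Xi$. Further, $H^1_\Xi=W^{1,2}_\Xi$, and $W^{-1,q}_\Xi$ is the dual of $W^{1,q'}_\Xi$. The letters $C$ and $\kappa$ stand for large and small positive constants which may change from line to line.

\subsection{Geometric setting and data}

The following is assumed in the whole paper.

\begin{assu}\label{a-data}
\begin{enumerate}
\item[(i)] $\Omega\subset\R^3$ is a bounded domain of class $C^\infty$. The set $\GD$ is a nonempty compact two-dimensional $C^\infty$ submanifold of $\pO$ with boundary. Its boundary $\partial\GD$, the \emph{edge}, may be empty. The patch $\Gamma_c$ is a nonempty relatively open subset of $\GN=\pO\setminus\GD$.
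\item[(ii)] $\sigma\in C^\infty(\R)$ is positive.
\item[(iii)] $\alpha,\theta_l\in C^\infty(\pO)$, with $\alpha\ge0$ and $\alpha\not\equiv0$.
\end{enumerate}
\end{assu}

Near some point of $\Gamma_c$ we fix boundary normal coordinates $(x',x_3)$, where $x_3$ is the signed distance to $\pO$, positive in $\Omega$. After scaling $x'$, we may assume that they cover $\{|x'|\le6,\ |x_3|\le2d_0\}$ for some $d_0\in(0,1)$, and that the discs
\[
\Gamma_j:=\{|x'|<j,\ x_3=0\},\qquad j=1,\dots,6,
\]
have their closures in $\Gamma_c$. We put $U=\Gamma_4\times(0,d_0)$ and write $D^\beta$ for derivatives in $x'$. We also fix $\chi\in C_c^\infty(\Gamma_5)$ with $0\le\chi\le1$ and $\chi=1$ on $\Gamma_4$.

\subsection{Rough currents}

By a \emph{current} we mean an element of
\[
\U:=W^{1,2}(J;L^2(\GN))\cap L^\infty(\Sigma_N),
\]
that is, a bounded element of the control space of \cite{MMR}. For an integer $m\ge0$, let $\U_m$ be the space of all $u\in\U$ with $D^\beta u\in L^\infty(\Gamma_5\times J)$ for $|\beta|\le m$, with its natural norm.

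For $x\in\Gamma_2$ and $0<r\le1$, let $\mathcal T_m(x,r)$ be the set of all $\Psi\in C^1_c(B(x,r))$ on $\R^2$ which satisfy $|\nabla\Psi|\le1/r$ and are orthogonal to the polynomials of degree at most $m$. Such functions satisfy $|\Psi|\le1$. The seminorm
\[
\osc_m(f;x,r):=\sup_{\Psi\in\mathcal T_m(x,r)}r^{-2}\Big|\int f\Psi\dd x'\Big|
\]
measures how far $f$ is from a polynomial on $B(x,r)$.

\begin{definition}\label{d-rough}
Let $\gamma\in(0,1)$. A current $u\in\U_m$ is \emph{$(m,\gamma)$-rough} if, for every dyadic $r=2^{-j}\le\gamma$, the set
\begin{equation}\label{e-bad}
\big\{(x,t)\in\Gamma_2\times J:\ \osc_m(u(t);x,r)<\gamma r^{m+1/3}\big\}
\end{equation}
has measure at most $r^\gamma$. It is \emph{rough} if this holds for some $m$ and $\gamma$.
\end{definition}

The property persists when $\gamma$ is decreased, and nonzero multiples of rough currents are rough. A rough current may have any finite number of continuous derivatives. Currents which are $C^\infty$ or piecewise $C^\infty$ on the patch are not rough.

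\section{The state system and its adjoint}\label{s-state}

\subsection{Prerequisites: Solutions and linearization}

Fix $q\in(3,4)$. For every positive $a\in C(\olom)$, the operator $-\nabla\cdot a\nabla\colon W^{1,q}_\GD\to W^{-1,q}_\GD$ is an isomorphism \cite[Thm.~2.5]{CDL}. As in \cite{MMR}, this allows us to eliminate the potential. The Joule heat
\[
\HH(\theta,u):=\sigma(\theta)|\nabla\varphi|^2,\qquad \varphi=(-\nabla\cdot\sigma(\theta)\nabla)^{-1}u,
\]
is a smooth map from $C(\olom)\times W^{-1,q}_\GD$ to $L^{q/2}$. By the Neumann series, $\HH$ and its first two derivatives are bounded as long as $u$ is bounded and $\theta$ stays sufficiently close to a given compact subset of $C(\olom)$. Note that $\U\subset C(\overline J;W^{-1,q}_\GD)$.

Let $A$ be the operator $-\Delta$ with the boundary condition $\partial_\nu\theta+\alpha\theta=0$. It is positive definite. On bounded time intervals its heat kernel satisfies the classical bounds \cite{EI}
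\begin{equation}\label{e-kernel}
|\nabla_x^kK(t,x,y)|\le Ct^{-(3+k)/2}e^{-\kappa|x-y|^2/t},\qquad k=0,1.
\end{equation}
In particular, $\|e^{-tA}f\|_\infty\le Ct^{-3/(2p)}e^{-\kappa t}\|f\|_p$ for all $t>0$. For $p=q/2$ this bound is integrable in time. Let $\theta_e$ be the \emph{unheated state}, the harmonic function with $\partial_\nu\theta_e+\alpha\theta_e=\alpha\theta_l$.

\begin{definition}
Let $\theta_0\in C(\olom)$ and $u\in\U$. A \emph{solution} of \eqref{e-first}--\eqref{e-last} on $\overline J$ is a function $\theta\in C(\overline Q)$ with
\begin{equation}\label{e-duhamel}
\theta(t)=\theta_e+e^{-(t-T_0)A}(\theta_0-\theta_e)+\int_{T_0}^te^{-(t-t')A}\HH(\theta(t'),u(t'))\dd t'.
\end{equation}
\end{definition}

By the contraction principle, solutions exist locally in time and are unique. They are weak solutions in the usual energy space, because $L^{q/2}\subset(H^1)'$.

In \S\ref{s-state} and \S\ref{s-control} we fix $\bar u\in\U_m$ and a corresponding solution $\bar\theta$ on $\overline J$ with potential $\bar\varphi$, and abbreviate
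\[
a=\sigma(\bar\theta),\qquad a'=\sigma'(\bar\theta),\qquad b=\nabla\bar\varphi,\qquad c=\nabla a/a.
\]
Constants depend on this reference only through $m$, the length of $J$, a bound for $\|\bar u\|_{\U_m}$, a compact subset of $C(\olom)$ containing all $\bar\theta(t)$, and, in \S\ref{s-control}, the number $\gamma$.

The linearized system with control $v$ reads
\begin{equation}\label{e-lin}
\partial_t\zeta+A\zeta=a'|b|^2\zeta+2ab\cdot\nabla\pi,\qquad
\int_\Omega(a\nabla\pi+a'\zeta b)\cdot\nabla z=\int_\GN vz\dd\omega\quad(z\in H^1_\GD),
\end{equation}
with $\pi(t)\in H^1_\GD$.

\begin{lemma}\label{l-lin}
Let $[t_0,t_1]\subset\overline J$, $\zeta_0\in C(\olom)$, $v\in\U$ and $d=\|\zeta_0\|_\infty+\|v\|_{L^\infty(\Sigma_N)}$. Then \eqref{e-lin} has a unique continuous solution $\zeta$ on $[t_0,t_1]$ with $\zeta(t_0)=\zeta_0$. There is $\delta_1>0$ such that, if $d\le\delta_1$, the solution $\theta$ with current $\bar u+v$ and $\theta(t_0)=\bar\theta(t_0)+\zeta_0$ exists on $[t_0,t_1]$ and satisfies there
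\[
\|\theta(t)-\bar\theta(t)\|_\infty\le Cd,\qquad \|\theta(t)-\bar\theta(t)-\zeta(t)\|_\infty\le Cd^2 .
\]
If $v=0$, then $\|\zeta(t)\|_\infty\le C(t-t_0)^{-3/4}\|\zeta_0\|_2$.
\end{lemma}

\begin{proof}
The right-hand side of the first equation in \eqref{e-lin} is $\HH'(\bar\theta,\bar u)(\zeta,v)$, so $\zeta$ is obtained by the contraction principle. Apply the Gronwall lemma with the kernel $(t-t')^{-3/q}$, see \cite[Lem.~7.1.1]{Henry}, to the integral equations for $\theta-\bar\theta$, for $\theta-\bar\theta-\zeta$ and for $\zeta$. The first application gives the bound $Cd$ as long as $\theta$ stays in the region where $\HH'$ and $\HH''$ are bounded. For small $d$ it therefore never leaves this region and exists up to $t_1$. In the second, the Taylor remainder of $\HH$ is bounded by $Cd^2$ in $L^{q/2}$. In the third, we use $\|e^{-tA}\zeta_0\|_\infty\le Ct^{-3/4}\|\zeta_0\|_2$.
\end{proof}

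\subsection{The Joule heat at the edge}

In general $|b|^2$ grows like the inverse distance to the edge \cite{Shamir}. The next lemma says that it nevertheless obeys the same trace inequality as a surface measure. We shall need this without any loss in the exponent.

\begin{lemma}\label{l-edge}
Let $T'\in J$. Then $\bar\theta$ is H\"older continuous on $\olom\times[T',T_1]$ and belongs to $L^\infty(T',T_1;W^{1,p})$ for all $p<\infty$. For $t\in[T',T_1]$, the measure $\mu_t=(|b|^2+|c|^2)\dd x+\omega$ on $\olom$ satisfies
\begin{equation}\label{e-trace}
\int|z|\dd\mu_t\le C\|z\|_{W^{1,1}}\qquad(z\in W^{1,1}).
\end{equation}
The constants depend also on $T'-T_0$.
\end{lemma}

\begin{proof}
H\"older continuity follows from \eqref{e-duhamel}, since $\HH(\bar\theta,\bar u)$ is bounded in $L^{q/2}$ and $q/2>3/2$. Fix $t\ge T'$. We claim that
\begin{equation}\label{e-morrey}
\int_{\Omega\cap B(x_0,r)}|b|^2\le Cr^2\qquad(x_0\in\olom,\ r>0).
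\end{equation}
We distinguish points on the edge, other boundary points, and interior points. For these three types put, respectively,
\[
R=\kappa,\qquad R=\kappa\min\{1,\dist(x_0,\partial\GD)\},\qquad R=\kappa\min\{1,\dist(x_0,\pO)\}.
\]
A smooth change of variables with orthogonal differential at $x_0$ maps $x_0$ to $0$ and turns $\Omega$, inside $B_R$, into a cone $\mathcal K$. This cone is a half-space whose Dirichlet part is a half-plane, a half-space with a pure Dirichlet or Neumann condition, or $\R^3$. In each case, the nonconstant homogeneous harmonic functions of locally finite energy with homogeneous boundary conditions have degree at least $\frac12$. In the first case this holds because $\re\sqrt{x_1+ix_3}$ is positive, and so restricts to the first eigenfunction on the hemisphere.

For $r\le R$ set $\EE(r)=r^{-1}\|\nabla\bar\varphi\|_{L^2(\mathcal K\cap B_r)}$. Let $\varphi_r$ minimize the Dirichlet integral on $\mathcal K\cap B_r$ among the functions which agree with $\bar\varphi$ on the sphere and on the Dirichlet part. Expansion into homogeneous harmonic functions gives
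\[
\|\nabla\varphi_r\|_{L^2(\mathcal K\cap B_{r/2})}\le\tfrac12\|\nabla\varphi_r\|_{L^2(\mathcal K\cap B_r)}\le\tfrac r2\EE(r).
\]
The transformed coefficient matrix is $a(x_0)\,\mathrm{Id}+O(r^\kappa)$, and the Neumann datum is bounded. Testing with $\bar\varphi-\varphi_r$ therefore yields
\[
\|\nabla(\bar\varphi-\varphi_r)\|_{L^2(\mathcal K\cap B_r)}\le Cr^{1+\kappa}\EE(r)+Cr^{3/2}.
\]
Hence $\EE(r/2)\le(1+Cr^\kappa)\EE(r)+Cr^{1/2}$, and iteration gives $\EE(r)\le C(1+\EE(R))$ for $r\le R$. Together with the global energy bound, this proves \eqref{e-morrey} on the edge. The other two types follow in turn: a ball whose radius is at least comparable to $R$ either has radius bounded from below, or lies in a ball of comparable radius centered at a point of a preceding type.

For $f=a|b|^2$, the estimates \eqref{e-kernel} and \eqref{e-morrey} give $\|\nabla e^{-\tau A}f\|_\infty\le C\tau^{-1}$ and $\|\nabla e^{-\tau A}f\|_1\le C\tau^{-1/2}$. Thus $\|\nabla e^{-\tau A}f\|_p\le C\tau^{-1+1/(2p)}$, which is integrable at $\tau=0$. As $T'$ was arbitrary, we may start \eqref{e-duhamel} at $(T_0+T')/2$ and obtain the bound in $W^{1,p}$.

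With $p=6$ and H\"older's inequality, we now have $\mu_t(B(x_0,r))\le Cr^2$ for all balls. Every measure on $\R^3$ with this property satisfies $\int|z|\dd\mu_t\le C\int|\nabla z|$ for $z\in C_c^\infty(\R^3)$, see \cite{MZ}. Extension and density give \eqref{e-trace}.
\end{proof}

\subsection{The adjoint system}\label{ss-adjoint}

Let $J'$ be the middle third of $J$. We consider intervals $(t_0,t_0+h)\subset J'$ with $h\le1$, and put
\[
I=(t_0+h/4,\ t_0+3h/4).
\]
Constants do not depend on $t_0$ or $h$. The adjoint system on $(t_0,t_0+h)$, for $\vartheta(t)\in H^1$ and $\psi(t)\in H^1_\GD$, is
\begin{align}
-\langle\partial_t\vartheta,z\rangle+\int_\Omega\nabla\vartheta\cdot\nabla z&=F_1[\vartheta,\psi](z)&&(z\in H^1),\label{e-adj1}\\
\int_\Omega a\nabla\psi\cdot\nabla z&=2\int_\Omega a\vartheta\, b\cdot\nabla z&&(z\in H^1_\GD),\label{e-adj2}
\end{align}
where
\[
F_1[\vartheta,\psi](z):=\int_\Omega a'\big(|b|^2\vartheta-b\cdot\nabla\psi\big)z-\int_{\pO}\alpha\vartheta z\dd\omega .
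\]
Replacing $z$ by $z/a$ turns \eqref{e-adj2} into
\begin{equation}\label{e-adj3}
\int_\Omega\nabla\psi\cdot\nabla z=F_2[\vartheta,\psi](z):=\int_\Omega\big(z\,c\cdot\nabla\psi+2\vartheta\, b\cdot\nabla z-2\vartheta z\,b\cdot c\big).
\end{equation}

By \eqref{e-trace} we have $\|z\|_{L^2(\mu_t)}^2\le C\|z\|_2\|z\|_{H^1}$. Equation \eqref{e-adj2} gives $\|\psi\|_{H^1}\le C\|\vartheta\|_{L^2(\mu_t)}$, and hence $|F_1[\vartheta,\psi](z)|\le C\|\vartheta\|_{L^2(\mu_t)}\|z\|_{L^2(\mu_t)}$. Lions' theorem therefore provides a unique solution for each terminal value $\vartheta(t_0+h)=\vartheta_1\in L^2$. With $N:=\|\vartheta_1\|_2$, it satisfies
\begin{equation}\label{e-energy}
\begin{gathered}
\|\vartheta(t)\|_2\le C\|\vartheta(t')\|_2\quad\text{for } t\le t',\\
\|\vartheta\|_{L^2(H^1)}+\|\partial_t\vartheta\|_{L^2((H^1)')}+\|\psi\|_{L^2(H^1)}\le CN .
\end{gathered}
\end{equation}
Testing \eqref{e-lin} with $(\vartheta,\psi)$ and \eqref{e-adj1}--\eqref{e-adj2} with $(\zeta,\pi)$, we find
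\begin{equation}\label{e-duality}
\int_\Omega\zeta(t_0+h)\vartheta_1=\int_\Omega\zeta(t_0)\vartheta(t_0)+\int_{t_0}^{t_0+h}\!\!\int_\GN v\psi\dd\omega\dd t .
\end{equation}

We need two regularity statements. Let $S_\epsilon$ denote convolution in $(x',t)$ with a standard even mollifier of radius $\epsilon$.

\begin{lemma}\label{l-moll}
For $0<\epsilon<h/4$ one has $\|\psi-S_\epsilon\psi\|_{L^2(\Gamma_5\times I)}\le C\epsilon^\kappa N$.
\end{lemma}

\begin{proof}
It suffices to estimate translations by at most $\epsilon$. Those in $x'$ are controlled by the bound for the trace of $\psi$ in $L^2(H^{1/2}(\pO))$.

Write $[f]$ for the difference between a time translate of $f$ and $f$. We have $\|[a]\|_\infty\le C\epsilon^\kappa$ and $\|[\bar u]\|_{L^2(\GN)}\le C\epsilon^{1/2}$, so $\|[b]\|_2\le C\epsilon^\kappa$. Since $b$ is bounded in $L^q$, interpolation gives $\|[ab]\|_3\le C\epsilon^\kappa$. Subtracting the equations \eqref{e-adj2} at the two times and using $H^1\subset L^6$, we obtain
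\[
\|[\psi]\|_{L^2(I;H^1)}\le C\epsilon^\kappa N+C\|b[\vartheta]\|_{L^2(I;L^2)}\le C\epsilon^\kappa N+CN^{1/2}\|[\vartheta]\|^{1/2}_{L^2(I;L^2)}.
\]
Finally, $\|[\vartheta]\|_{L^2(I;L^2)}^2\le\|[\vartheta]\|_{L^2(I;(H^1)')}\|[\vartheta]\|_{L^2(I;H^1)}\le C\epsilon N^2$ by \eqref{e-energy}.
\end{proof}

\begin{lemma}\label{l-tang}
For $|\beta|\le m$ and $p<\infty$, the functions $D^\beta\bar\theta$ and $D^\beta\bar\varphi$ are bounded in $L^\infty(J';W^{1,p}(U))$. Moreover,
\[
M(t):=\|\psi\|_{H^1}+\|\partial_t\vartheta\|_{L^2(U)}+\sum_{|\beta|\le m}\Big(\|D^\beta\vartheta\|_{W^{1,11/2}(U)}+\|D^\beta\psi\|_{W^{1,11/2}(U)}\Big)
\]
satisfies $\|M\|_{L^2(I)}\le Ch^{-C}N$.
\end{lemma}

This follows by tangential differentiation, see Appendix~\ref{a-tang}.

\section{Exact controllability to trajectories}\label{s-control}

We can now state the main result.

\begin{theorem}\label{t-main}
Let Assumption~\ref{a-data} hold. Let $\bar u\in\U_m$ be $(m,\gamma)$-rough, and let $\bar\theta$ be a solution on $\overline J$ with current $\bar u$. Then there are $\delta_0>0$ and constants $C,C_0,C_1,\dots$ with the following property. For every $\theta_0\in C(\olom)$ with $d:=\|\theta_0-\bar\theta(T_0)\|_\infty\le\delta_0$ there is $v\in C_c^\infty(\Gamma_c\times J)$ such that the solution $\theta$ with initial value $\theta_0$ and current $\bar u+v$ exists on $\overline J$ and satisfies
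\[
\theta(T_1)=\bar\theta(T_1),\qquad \|\theta-\bar\theta\|_{C(\overline Q)}\le Cd,\qquad \|v\|_{C^k}\le C_kd\quad(k\ge0).
\]
These constants depend on the reference only through $m$, $\gamma$, the length of $J$, a bound for $\|\bar u\|_{\U_m}$, and a compact subset of $C(\olom)$ containing all $\bar\theta(t)$.
\end{theorem}

\begin{rem}
(i) Suppose that $\bar\theta<\theta_{\max}$ on $\overline Q$ with $\theta_{\max}$ continuous, and that $0\le\bar u\le u_{\max}$, with a positive margin on $\Gamma_c\times J$. For small $d$, the controlled pair then satisfies the constraints of \cite{MMR}, and its distance from the target $\bar\theta(T_1)$ is zero.

(ii) By Lemma~\ref{l-lin}, it is enough that $\bar u$ be rough on a subinterval of $J$.
\end{rem}

The proof has three steps.
\begin{itemize}
\item Roughness lets us bound $\vartheta$ on the patch in terms of $\psi$ on the patch (Proposition~\ref{p-det}). This is the only place where roughness is used.
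\item The two traces together control $\vartheta(t_0)$, up to an exponentially small remainder (Proposition~\ref{p-obs}).
\item By duality, the linearized state can be reduced by a large factor in a short time (Proposition~\ref{p-step}). Iterating this removes both the remainder and the nonlinear error.
\end{itemize}
We keep the hypotheses of Theorem~\ref{t-main} and the notation of \S\ref{ss-adjoint}.

\subsection{Recovering the adjoint temperature on the patch}

\begin{proposition}\label{p-det}
For every dyadic $r\le\gamma$,
\[
\|\vartheta\|_{L^2(\Gamma_2\times I)}\le Cr^{-m-3}\|\psi\|_{L^2(\Gamma_5\times I)}+Ch^{-C}\big(r^{1/15}+r^{\gamma/8}\big)N .
\]
\end{proposition}

\begin{proof}
We first work at a fixed time $t\in I$, outside a null set. Put
\[
f=2b\cdot\nabla\vartheta-c\cdot\nabla\psi,\qquad g=2\vartheta/a .
\]
Let $z$ be smooth with compact support in $U\cup\Gamma_4$. Testing the equation for $\bar\varphi$ with $\vartheta z/a$ and inserting the result into \eqref{e-adj3} gives
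\[
\int_\Omega\nabla\psi\cdot\nabla z=\int_{\Gamma_4}g\bar uz\dd\omega-\int_\Omega fz .
\]
Thus $\Delta\psi=f$ in $U$ and $\partial_\nu\psi=g\bar u$ on $\Gamma_4$, which is \eqref{e-idea}. By Lemma~\ref{l-tang} and the embedding $W^{1,5}(U)\subset C^{2/5}(\overline U)$,
\[
\sum_{|\beta|\le m}\|D^\beta f\|_{L^5(U)}+\|g\|_{C^{m,2/5}(\overline{\Gamma_3})}\le CM(t).
\]

Let $\psi_2$ be the harmonic function in $\Omega$ with boundary values $\chi\psi$, and let $\psi_1=\psi-\psi_2$. Then $\|\psi_1\|_{H^1}\le CM(t)$, $\Delta\psi_1=f$ in $U$, and $\psi_1=0$ on $\Gamma_4$. We apply the local $W^{2,5}$ estimate for the Dirichlet problem successively to the tangential derivatives of $\psi_1$. It bounds $D^\beta\psi_1$, $|\beta|\le m$, in $W^{2,5}$ near $\overline{\Gamma_3}$. For $\psi_2$ we use that the Dirichlet-to-Neumann map of a smooth domain is bounded from $L^2(\pO)$ to $H^{-1}(\pO)$. With $G_i=\partial_\nu\psi_i$ we arrive at
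\begin{equation}\label{e-split}
\begin{gathered}
g\bar u=G_1+G_2\quad\text{on }\Gamma_3,\\
\|G_1\|_{C^{m,2/5}(\overline{\Gamma_3})}\le CM(t),\qquad \|G_2\|_{H^{-1}(\pO)}\le C\|\psi(t)\|_{L^2(\Gamma_5)} .
\end{gathered}
\end{equation}

Let $x\in\Gamma_2$ and write
\[
g(x)\bar u=G_1-(g-g(x))\bar u+G_2 .
\]
On $B(x,r)$, each of the first two terms on the right is a polynomial of degree at most $m$ up to an error $CM(t)r^{m+2/5}$. This is clear for $G_1$, and for the second term if $m=0$. If $m\ge1$, then $\bar u$ is a polynomial up to $O(r^m)$, while $g-g(x)$ is, up to $O(M(t)r^{m+2/5})$, a polynomial which vanishes at $x$. We multiply these expansions and discard the monomials of degree greater than $m$.

The functions in $\mathcal T_m(x,r)$ are bounded in $H^1(\R^2)$ independently of $r$. Hence \eqref{e-split} gives
\[
|g(x)|\,\osc_m(\bar u(t);x,r)\le CM(t)r^{m+2/5}+Cr^{-2}\|\psi(t)\|_{L^2(\Gamma_5)} .
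\]
Outside the exceptional set \eqref{e-bad} it follows that
\[
|\vartheta(x,t)|\le CM(t)r^{1/15}+Cr^{-m-3}\|\psi(t)\|_{L^2(\Gamma_5)},
\]
and we integrate the square of this bound using Lemma~\ref{l-tang}.

On the exceptional set we use higher integrability. The trace theorem in $W^{1,1}$ and interpolation give
\[
\int_{\pO}|\vartheta|^{8/3}\dd\omega\le C\|\vartheta\|_{10/3}^{5/3}\|\vartheta\|_{H^1}\le C\|\vartheta\|_2^{2/3}\|\vartheta\|_{H^1}^2 .
\]
So $\|\vartheta\|_{L^{8/3}(\pO\times I)}\le CN$. By H\"older's inequality, a set of measure at most $r^\gamma$ contributes at most $Cr^{\gamma/8}N$ to the $L^2$ norm.
\end{proof}

\subsection{Observability}

We enlarge $\Omega$ to a smooth domain $\tom$ by pushing the boundary slightly outward on a compact part of $\Gamma_1$, and choose a ball $O$ with closure in $\tom\setminus\olom$. There is a function $\eta$, smooth on the closure of $\tom$, which is positive in $\tom$, vanishes on $\partial\tom$, and has no critical point outside $O$; see \cite[Lem.~1.1]{FI} or \cite[Lem.~2.68]{Coron}. For $s,\lambda\ge1$ put $\ell=se^{\lambda\eta}$ and $\tau=\lambda\ell$, and define
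\[
\|y\|_+^2=\int_{\tom}e^{2\ell}\big(\tau|\nabla y|^2+\tau^3|y|^2\big),\qquad
\|z\|_-^2=\int_{\tom}e^{-2\ell}\big(\tau^{-2}|\nabla z|^2+|z|^2\big).
\]
For a functional $F$ on $H^1_\Xi(\tom)$, let $\|F\|_*$ be its norm dual to $\|\cdot\|_-$. Since $\lambda\le\tau$, we have $|\nabla\ell|\le C\tau$ and $|\nabla\tau|\le C\tau^2$ with $C$ independent of $s$ and $\lambda$.

\begin{lemma}\label{l-carleman}
There are $C$ and $\lambda_0$ such that the following holds for $\lambda\ge\lambda_0$ and $s\ge\lambda e^{\lambda\max\eta}$. Let $\Xi\subset\partial\tom$ be closed, $\xi\in\R$ and $y\in H^1_\Xi(\tom;\mathbb C)$. Then the functional $F(z)=\int_{\tom}(\nabla y\cdot\nabla\bar z+i\xi y\bar z)$ on $H^1_\Xi(\tom;\mathbb C)$ satisfies
\[
\sqrt\lambda\,\|y\|_+\le C\|F\|_*\qquad\text{provided that } y=0\text{ in }O .
\]
\end{lemma}

The proof is given in Appendix~\ref{a-carleman}.

\begin{proposition}\label{p-obs}
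There are constants $s_0$ and $K$ such that, for $s\ge s_0h^{-2}$, the number $\epsilon=e^{-Ks}$ is less than $h/4$ and
\begin{equation}\label{e-obs}
\|\vartheta(t_0)\|_2\le e^{Cs}\|S_\epsilon\psi\|_{L^2(\Gamma_5\times I)}+4e^{-s}\|\vartheta_1\|_2\qquad(\vartheta_1\in L^2).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the coupling terms.} Applying \eqref{e-trace} to $e^{2\ell}\tau^2y^2$ and to $e^{-2\ell}\tau^{-1}z^2$ gives
\[
\int e^{2\ell}\tau^2y^2\dd\mu_t\le C\|y\|_+^2,\qquad \int e^{-2\ell}\tau^{-1}z^2\dd\mu_t\le C\|z\|_-^2 .
\]
By the Cauchy--Schwarz inequality and $\tau\ge1$,
\[
\int|y||z|\dd\mu_t+\int_\Omega(|b|+|c|)\big(|\nabla y||z|+|y||\nabla z|\big)\le C\|y\|_+\|z\|_- .
\]
Consequently
\begin{equation}\label{e-coupling}
\|F_i[y_1,y_2]\|_*\le C\big(\|y_1\|_++\|y_2\|_+\big),\qquad i=1,2,
\end{equation}
with $C$ independent of $s$ and $\lambda$. Only the integrals over $\Omega$ are needed on the right.

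\emph{Step 2: cutting off.} For $0<\delta\le d_0$ choose $\rho\in C^\infty(\olom;[0,1])$ which equals $1$ near $\overline{\Gamma_1}$, is supported in $\Gamma_2\times[0,\delta)$, and satisfies $|\nabla\rho|\le C/\delta$. Set
\[
R(t)=\|\rho\vartheta\|_{H^1}+\|\rho\psi\|_{H^1}+\|\rho\,\partial_t\vartheta\|_{(H^1)'} .
\]
With $t_c=t_0+h/2$ and a number $L\ge8$ to be chosen, let
\[
E(t)=\max\big\{0,\ e^{-Ls|t-t_c|/h}-e^{-Ls/4}\big\}.
\]
This function is supported in $\overline I$ and satisfies $|E'|\le Lsh^{-1}(E+e^{-Ls/4})$.

Define $Y_1=E(1-\rho)\vartheta$ and $Y_2=E(1-\rho)\psi$. Both vanish near $\overline{\Gamma_1}$, so we can extend them by zero to $\tom\times\R$. From \eqref{e-adj1} and \eqref{e-adj3} we get
\begin{align*}
-\langle\partial_tY_1,z\rangle+\int_{\tom}\nabla Y_1\cdot\nabla z
&=F_1[Y_1,Y_2](z)+E\,F_1[\rho\vartheta,\rho\psi](z)-E'\int_\Omega(1-\rho)\vartheta z\\
&\quad+E\int_\Omega\big(\rho\,\partial_t\vartheta\,z-\nabla(\rho\vartheta)\cdot\nabla z\big),\\
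\int_{\tom}\nabla Y_2\cdot\nabla z
&=F_2[Y_1,Y_2](z)+E\,F_2[\rho\vartheta,\rho\psi](z)-E\int_\Omega\nabla(\rho\psi)\cdot\nabla z,
\end{align*}
for $z\in H^1(\tom)$ and $z\in H^1_\GD(\tom)$, respectively.

We apply Lemma~\ref{l-carleman} with $\Xi=\emptyset$ to the Fourier transform of $Y_1$ in time. Plancherel's theorem is available because the norms are Hilbertian and independent of time. We also apply the lemma with $\Xi=\GD$ and $\xi=0$ to $Y_2(t)$. Put $Y^2=\int_\R(\|Y_1\|_+^2+\|Y_2\|_+^2)\dd t$. Using \eqref{e-coupling} and $\|Y_1\|_*\le s^{-3/2}\|Y_1\|_+$, we obtain
\[
\sqrt\lambda\,Y\le C'\big(1+Lh^{-1}s^{-1/2}\big)Y+e^{C''s}\big(\|R\|_{L^2(I)}+Lsh^{-1}e^{-Ls/4}N\big).
\]
Here $C'$ is independent of $\lambda$, while $C''$ depends on $\lambda$. Neither depends on $L$, $s$ or $\delta$. Fix $\lambda\ge\lambda_0$ with $\sqrt\lambda\ge2C'+1$, and then $L=4C''+8$. For $s\ge s_0h^{-2}$ with $s_0\ge L^2$ large, it follows that
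\[
Y\le e^{C''s}\|R\|_{L^2(I)}+Lsh^{-1}e^{-2s}N .
\]
For $|t-t_c|\le h/(Ls)$ we have $E(t)\ge e^{-1}-e^{-2}$. Hence \eqref{e-energy} gives $\|\vartheta(t_0)\|_2\le C(\|Y_1(t)\|_++R(t))$ for these $t$. We average over them and use $h^{-1}\le s^{1/2}$. After enlarging $s_0$, we find
\begin{equation}\label{e-R}
\|\vartheta(t_0)\|_2\le e^{Cs}\|R\|_{L^2(I)}+e^{-s}N .
\end{equation}

\emph{Step 3: choice of the small parameters.} Let $U_\delta=\Gamma_2\times(0,\delta)$. Integration in $x_3$ gives $\|z\|_{L^2(U_\delta)}\le C\delta^{1/2}\|z\|_{L^2(\Gamma_2)}+C\delta\|\nabla z\|_{L^2(U_\delta)}$, and therefore
\[
\|\rho z\|_{H^1}\le C\delta^{-1/2}\|z\|_{L^2(\Gamma_2)}+C\delta^{1/4}\|\nabla z\|_{L^4(U)} .
\]
Moreover $\|\rho\,\partial_t\vartheta\|_{(H^1)'}\le C\|\partial_t\vartheta\|_{L^{6/5}(U_\delta)}\le C\delta^{1/3}\|\partial_t\vartheta\|_{L^2(U)}$. By Lemma~\ref{l-tang},
\[
\|R\|_{L^2(I)}\le C\delta^{-1/2}\big(\|\vartheta\|_{L^2(\Gamma_2\times I)}+\|\psi\|_{L^2(\Gamma_2\times I)}\big)+Ch^{-C}\delta^{1/4}N .
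\]
Insert this into \eqref{e-R}, then apply Proposition~\ref{p-det}, and then Lemma~\ref{l-moll}. Choose successively $\delta=e^{-K's}$, a dyadic $r\in(\frac12e^{-K''s},e^{-K''s}]$, and $\epsilon=e^{-Ks}$. If the constants $K'$, $K''$, $K$ are taken large enough in this order, each of the three new multiples of $N$ is at most $e^{-s}N$. This proves \eqref{e-obs}.
\end{proof}

\subsection{Exact controllability: the proof}

\begin{proposition}\label{p-step}
There are constants $K_0,K_1,\dots$ with the following property. Let $h\le1$, $(t_0,t_0+2h)\subset J'$ and $\zeta_0\in C(\olom)$. Then there is $v\in C_c^\infty(\Gamma_6\times(t_0,t_0+h))$ such that the solution of \eqref{e-lin} with $\zeta(t_0)=\zeta_0$ satisfies
\[
\|\zeta(t_0+2h)\|_\infty\le\tfrac12e^{-1/h^2}\|\zeta_0\|_\infty,\qquad \|v\|_{C^k}\le e^{K_k/h^2}\|\zeta_0\|_\infty\quad(k\ge0).
\]
\end{proposition}

\begin{proof}
Take $s=s_1h^{-2}$ with $s_1\ge s_0$, and $\epsilon$ as in Proposition~\ref{p-obs}. By \eqref{e-obs} and the Hahn--Banach theorem, there are $v_0\in L^2(\Gamma_5\times I)$ and $z\in L^2$ with $\|v_0\|_{L^2(\Gamma_5\times I)}\le e^{Cs}\|\zeta_0\|_2$ and $\|z\|_2\le4e^{-s}\|\zeta_0\|_2$ such that
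\[
\int_\Omega\zeta_0\vartheta(t_0)=\int_\Omega z\vartheta_1-\int_{\Gamma_5\times I}v_0\,S_\epsilon\psi\dd x'\dd t\qquad(\vartheta_1\in L^2).
\]
Extend $v_0$ by zero, and let $v$ be $S_\epsilon v_0$ divided by the smooth density of $\omega$ in the coordinates $x'$. Then $\|v\|_{C^k}\le C_k\epsilon^{-k-3/2}\|v_0\|_{L^2(\Gamma_5\times I)}$, which gives the bounds for $v$. By \eqref{e-duality}, $\zeta(t_0+h)=z$. The control vanishes afterwards, so Lemma~\ref{l-lin} gives $\|\zeta(t_0+2h)\|_\infty\le Ch^{-3/4}e^{-s}\|\zeta_0\|_\infty$. It remains to fix $s_1$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Let $h_j=h_1j^{-2}$, where $h_1\le1$ is so small that $2\sum_jh_j\le|J'|$. Put $n_j=h_j^{-2}=n_1j^4$, $t_1=\inf J'$ and $t_{j+1}=t_j+2h_j$. We write $d_j=\|\theta(t_j)-\bar\theta(t_j)\|_\infty$. Up to $t_1$ we use the current $\bar u$, so that $d_1\le Cd$ by Lemma~\ref{l-lin}.

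On $[t_j,t_{j+1}]$ we use $\bar u+v_j$, where $v_j$ is given by Proposition~\ref{p-step} for $\zeta_0=\theta(t_j)-\bar\theta(t_j)$. There is a constant $K_*$ such that the condition
\begin{equation}\label{e-small}
d_j\le e^{-K_*n_j}
\end{equation}
makes Lemma~\ref{l-lin} applicable on this interval and implies
\[
d_{j+1}\le\tfrac12e^{-n_j}d_j+C\big(1+e^{K_0n_j}\big)^2d_j^2\le e^{-n_j}d_j .
\]
If \eqref{e-small} holds for all indices below $j$, we therefore have
\[
d_j\le d_1\exp\Big(-\sum_{i<j}n_i\Big)\le d_1\exp\big(-n_1(j-1)^5/5\big).
\]
The numbers $K_*j^4-(j-1)^5/5$ are bounded from above. For small $d_1$, induction thus gives \eqref{e-small} for all $j$.

The same comparison of exponents shows that $\|v_j\|_{C^k}\le C_k2^{-j}d$ for every $k$, and that $\|\theta(t)-\bar\theta(t)\|_\infty\le C2^{-j}d$ on $[t_j,t_{j+1}]$. Hence $v=\sum_jv_j$ is smooth and supported in $\overline{\Gamma_6}\times\overline{J'}$, and $\theta(t)-\bar\theta(t)\to0$ uniformly as $t\uparrow t_\infty:=\lim t_j$. Continued by $\bar\theta$ on $[t_\infty,T_1]$, the function $\theta$ is the solution with current $\bar u+v$.
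\end{proof}

\section{Almost every current, and steady states}\label{s-global}

\subsection{Almost every current is rough}

\begin{theorem}\label{t-generic}
For each $m\ge0$ there is a nonnegative time-independent $w\in C^m_c(\Gamma_c)$ with the following properties.
\begin{enumerate}
\item[(i)] For every $u\in\U_m$, the current $u+\varsigma w$ is rough for almost every $\varsigma\in\R$.
\item[(ii)] For every $u\in\U_{m+1}$, it is rough for every $\varsigma\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
With a number $\Lambda\ge2$ to be chosen, take the Weierstrass function
\[
w(x')=\chi(x')\sum_{j\ge1}\Lambda^{-j(m+1/4)}\big(1+\cos(\Lambda^jx_1)\big).
\]
Let $\Phi\in C_c^\infty(B(0,1))$ be even, nonnegative and nonzero. For $k\in\{m+1,m+2\}$, the function $\partial_1^k\Phi$ is orthogonal to the polynomials of degree at most $m$, and
\[
\int e^{i\xi y_1}\partial_1^k\Phi(y)\dd y=(-i\xi)^k\int\cos(\xi y_1)\Phi(y)\dd y .
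\]
This expression is bounded by $C\min\{1,|\xi|^{m+1}\}$. At $\xi=1$ it is nonzero, and its values for the two choices of $k$ differ by the factor $-i$.

For $x\in\Gamma_2$, integrate $w$ against $(\partial_1^k\Phi)(\Lambda^j(\cdot-x))$. For one of the two choices of $k$, the $j$-th term of the series contributes at least $\kappa\Lambda^{-j(m+9/4)}$ in modulus. All other terms together contribute at most $C\Lambda^{-1/4}\Lambda^{-j(m+9/4)}$. Here $\kappa$ and $C$ do not depend on $\Lambda$, and we fix $\Lambda$ so large that the $j$-th term dominates. A fixed multiple of the test function belongs to $\mathcal T_m(x,r)$ whenever $\Lambda^{-j}\le r\le\Lambda^{1-j}$. Hence
\begin{equation}\label{e-w}
\osc_m(w;x,r)\ge\kappa r^{m+1/4}\qquad(x\in\Gamma_2,\ 0<r\le1).
\end{equation}
If $u\in\U_{m+1}$, then $\osc_m(u(t);x,r)\le Cr^{m+1}$, and (ii) follows.

For (i), let $\mathfrak m_r(\varsigma)$ be the measure of the set of $(x,t)\in\Gamma_2\times J$ with $\osc_m(u(t)+\varsigma w;x,r)<r^{m+1/3}$. For fixed $(x,t)$, the triangle inequality and \eqref{e-w} show that the values $\varsigma$ with this property form a set of diameter at most $Cr^{1/12}$. By Fubini's theorem,
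\[
\int_\R\sum_{j\ge1}2^{j/24}\,\mathfrak m_{2^{-j}}(\varsigma)\dd\varsigma\le C\sum_{j\ge1}2^{-j/24}<\infty .
\]
For almost every $\varsigma$ we thus have $\mathfrak m_r(\varsigma)\le r^{1/24}$ for all small dyadic $r$. This is $(m,\gamma)$-roughness for small $\gamma$.
\end{proof}

\begin{rem}
(i) Consider a Banach space which contains $w$ and embeds continuously into $\U_m$, for instance the time-independent currents of class $C^m$. By Fatou's lemma its $(m,\gamma)$-rough elements form a closed set. The union over $\gamma$ is thus a Borel set, and its complement meets every line parallel to $w$ in a null set. So it is \emph{prevalent} in the sense of \cite{HSY}. This is the meaning of ``almost every'' in the title.

(ii) Suppose that $u\in\U_m$ admits a solution on $\overline J$. By Lemma~\ref{l-lin}, so does $u+\varsigma w$ for small $\varsigma$, with the same initial value. Every trajectory is therefore a uniform limit of trajectories for which \eqref{C} is solvable.
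\end{rem}

\subsection{Global controllability to steady states}

Let $u_0\in L^\infty(\GN)$ be a profile which is rough when regarded as a time-independent current on an interval of length one. An example is $u_0=1+\varsigma w$ with any $\varsigma>0$. The steady states for the intensities $\iota\ge0$ form the set
\[
\mathcal S=\big\{(\theta,\iota)\in C(\olom)\times[0,\infty):\ \theta=\theta_e+A^{-1}\HH(\theta,\iota u_0)\big\}.
\]

\begin{theorem}\label{t-steady}
Let Assumption~\ref{a-data} hold, let $u_0$ be rough, and let $\BB\subset\mathcal S$ be a connected set containing $(\theta_e,0)$. For every $(\theta_*,\iota_*)\in\BB$ with $\iota_*>0$ and every $\theta_0\in C(\olom)$, there are a time $T_1>T_0$ and a current $u\in\U$ with $u(T_1)=\iota_*u_0$ whose solution exists on $\overline J$ and satisfies $\theta(T_1)=\theta_*$.

Suppose in addition that $u_0\ge0$ and $\essinf_{\Gamma_c}u_0>0$. Let $\theta_{\max}$ and $u_{\max}$ be constants with $\theta_0<\theta_{\max}$, $\theta_l<\theta_{\max}$ and
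\[
\max\theta<\theta_{\max},\qquad \iota\|u_0\|_{L^\infty(\GN)}<u_{\max}\qquad\text{for all }(\theta,\iota)\in\BB .
\]
Then one can also achieve $0\le u\le u_{\max}$ and $\theta\le\theta_{\max}$ at all times.
\end{theorem}

The set $\BB$ may contain turning points, bifurcation points and unstable states.

\begin{proof}
Let $\mathcal R\subset\BB$ consist of $(\theta_e,0)$ and of the points which can be reached from $\theta_0$ as asserted. We show that the indicator function of $\mathcal R$ is locally constant on $\BB$. This implies $\mathcal R=\BB$.

First let $P\in\BB$ have positive intensity. The elements of $\mathcal S$ in a small closed ball around $P$ form a compact set, since $\HH$ is bounded there and $A^{-1}\colon L^{q/2}\to C(\olom)$ is compact. Lemma~\ref{l-lin} and Theorem~\ref{t-main} therefore hold with uniform constants for these stationary trajectories on intervals of length one. Let $(\theta',\iota')$ and $(\theta'',\iota'')$ be two of them, sufficiently close to $P$. Starting from the first, we change the intensity linearly from $\iota'$ to $\iota''$ in one unit of time. The temperature stays close to $\theta''$ by Lemma~\ref{l-lin}. In a second unit of time, Theorem~\ref{t-main} steers it exactly to $\theta''$. Temperature and current remain uniformly close to those of $P$, and the correction is supported in $\Gamma_c$, so the constraints are kept. Hence either all or none of the points of $\BB$ near $P$ belong to $\mathcal R$.

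The only point of intensity zero is $(\theta_e,0)$. Let $V$ be a small ball around $\theta_e$ in $C(\olom)$. In the constrained case we take it so small that its elements lie below $\theta_{\max}$. With zero current, $\theta(t)$ converges uniformly to $\theta_e$ and, by the maximum principle, never exceeds $\max\{\max\theta_0,\max\theta_l\}$. We wait until its distance from $\theta_e$ is half the radius of $V$. Then we raise the intensity linearly to a small value $\iota>0$ and keep it there.

On $V$, the map $\HH(\cdot,\iota u_0)$ has bound and Lipschitz constant at most $C\iota^2$. The norm of $e^{-tA}\colon L^{q/2}\to C(\olom)$ is integrable over $(0,\infty)$. For small $\iota$, formula \eqref{e-duhamel} thus shows that $\theta(t)$ remains in $V$, and that every $(\theta',\iota)\in\BB$ with $\theta'\in V$ satisfies
\[
\limsup_{t\to\infty}\|\theta(t)-\theta'\|_\infty\le C\iota^2\limsup_{t\to\infty}\|\theta(t)-\theta'\|_\infty .
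\]
So $\theta(t)\to\theta'$. After a long enough wait, Theorem~\ref{t-main} reaches $\theta'$ exactly, with a correction as small as we like. Hence $\mathcal R$ contains a neighborhood of $(\theta_e,0)$ in $\BB$.
\end{proof}

\section{An example: The uniform current in a shell}\label{s-example}

We finally show that the roughness hypothesis cannot simply be dropped from Theorem~\ref{t-main}.

\begin{proposition}
Let $\Omega=\{R<|x|<R+1\}$ with $R$ large, let $\GD$ be the inner sphere, and let $\Gamma_c=\GN$ be the outer one. Take $\sigma\equiv1$ and $\theta_l\equiv0$. There is a coefficient $\alpha>0$, constant on each sphere, and a nonzero $\Theta\in C^\infty(\olom)$ with the following property. Let $\bar\theta$ be a solution with current $\bar u\equiv1$ on any interval $\overline J$, and let $\theta_0=\bar\theta(T_0)+\epsilon\Theta$ with $\epsilon>0$. Then, for every $u\in\U$,
\[
\|\theta(T_1)-\bar\theta(T_1)\|_2\ge\epsilon\, e^{-9\pi^2(T_1-T_0)/4}\|\Theta\|_2 .
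\]
\end{proposition}

\begin{proof}
Let $k=3\pi/2$, $r=|x|$ and $\Theta=r^{-1}\sin(k(r-R-\varrho))$, so that $-\Delta\Theta=k^2\Theta$. As $R\to\infty$,
\[
R^3\int_R^{R+1}\Theta\, r^{-2}\dd r\longrightarrow\frac{\cos(k\varrho)-\cos(k(1-\varrho))}{k}.
\]
The limit has opposite signs at $\varrho=0.45$ and $\varrho=0.55$. For large $R$ we can thus choose $\varrho$ between these values such that the integral vanishes. Then $\Theta$ is negative for $r<R+\varrho$ and positive for $r>R+\varrho$.

Put $\alpha=-\partial_\nu\Theta/\Theta$. Its values on the inner and outer sphere are
\[
-k\cot(k\varrho)-\frac1R\qquad\text{and}\qquad-k\cot(k(1-\varrho))+\frac1{R+1}.
\]
Both cotangents are less than $-\frac12$, so $\alpha>0$, and $A\Theta=k^2\Theta$.

Let $\varphi\in H^1_\GD$ be harmonic, and expand it as $\sum_nf_n(r)Y_n$ in orthonormal spherical harmonics with eigenvalues $\lambda_n\ge0$. Then $(r^2f_n')'=\lambda_nf_n$ and $f_n(R)=0$. From $(r^2f_nf_n')'\ge0$ we get $f_nf_n'\ge0$. It follows that
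\[
\EE(r):=r^2\int_{|x|=r}|\nabla\varphi|^2\dd\omega=\sum_n\big((r^2f_n')^2+\lambda_n(rf_n)^2\big)
\]
is nondecreasing. It is constant if $\varphi$ is radial. Therefore
\[
\int_\Omega\Theta|\nabla\varphi|^2=\int_R^{R+1}\Theta\, r^{-2}\big(\EE(r)-\EE(R+\varrho)\big)\dd r\ge0,
\]
with equality for $\varphi=\bar\varphi$. So $y(t)=\int_\Omega(\theta-\bar\theta)\Theta$ satisfies $y'+k^2y\ge0$ for every current. Since $y(T_0)=\epsilon\|\Theta\|_2^2$, the claim follows.
\end{proof}

In this example, Theorems~\ref{t-main} and~\ref{t-generic} show that \eqref{C} is solvable along the current $1+\varsigma w$ if and only if $\varsigma\ne0$. Our results do not decide for which other smooth or piecewise smooth currents it is solvable.

\appendix

\section{The Carleman estimate}\label{a-carleman}

\begin{proof}[Proof of Lemma~\ref{l-carleman}]
Integrals are over $\tom$, and constants depend only on $\tom$, $O$ and $\eta$.

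\emph{Step 1: right-hand sides in $L^2$.} Suppose that $F(z)=\int f\bar z$ with $f\in L^2(\tom)$, and do not assume that $y$ vanishes in $O$. We show that
\begin{equation}\label{e-L2}
\lambda\|y\|_+^2\le C\int e^{2\ell}|f|^2+C\lambda\|y\|_{+,O}^2,
\end{equation}
where the last norm is taken over $O$. Note that $y\in H^2_{\mathrm{loc}}(\tom)$.

As in \cite{FI}, we use the two weights $\ell_\pm=se^{\pm\lambda\eta}$. The functions $\tau_\pm=\lambda\ell_\pm$ satisfy $\tau_\pm\ge\lambda^2$ by the assumption on $s$. Omit the sign for the moment, and put $W=e^\ell y$ and $p=\nabla\ell$. Then
\[
-e^\ell f-(\Delta\ell)W=P_1+P_2,\qquad P_1=\Delta W+|p|^2W,\qquad P_2=-2p\cdot\nabla W-2(\Delta\ell)W-i\xi W .
\]
In particular $\re(P_1\overline{P_2})\le\frac12e^{2\ell}|f|^2+\frac12|\Delta\ell|^2|W|^2$. The product rule gives
\begin{align*}
\re(P_1\overline{P_2})&=\dive V+2\nabla^2\ell(\nabla W,\nabla\overline W)+\Delta\ell\,|\nabla W|^2\\
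&\quad+\big(2\nabla^2\ell(p,p)-|p|^2\Delta\ell\big)|W|^2+2\re(\overline W\nabla W)\cdot\nabla\Delta\ell,
\end{align*}
where, in terms of $y$,
\[
e^{-2\ell}V=|\nabla y|^2p-2\re\big((p\cdot\nabla\bar y)\nabla y\big)-2\big(|p|^2+\Delta\ell\big)\big(\re(\bar y\nabla y)+|y|^2p\big)+\re(i\xi\bar y\nabla y).
\]
We have $p=\pm\tau\nabla\eta$, $\nabla^2\ell=\lambda\tau\,\nabla\eta\otimes\nabla\eta+O(\tau)$ and $|\nabla\Delta\ell|\le C\lambda^2\tau$. Using $\tau\ge\lambda^2$, we obtain for each sign
\begin{equation}\label{e-pointwise}
\dive V+\big(\lambda|\nabla\eta|^2-C\big)\tau|\nabla W|^2+\big(\lambda|\nabla\eta|^4-C\big)\tau^3|W|^2\le\tfrac12e^{2\ell}|f|^2 .
\end{equation}
Moreover, $\tau|\nabla W|^2+\tau^3|W|^2$ is comparable to $e^{2\ell}(\tau|\nabla y|^2+\tau^3|y|^2)$.

The sum of the two vector fields has the form
\[
V_++V_-=\Big(|\nabla y|^2X-2\re\big((X\cdot\nabla\bar y)\nabla y\big)\Big)+\re(n\bar y\nabla y)-|y|^2Z,
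\]
with a smooth complex function $n$ and
\[
X=\sum_\pm e^{2\ell_\pm}p_\pm,\qquad Z=2\sum_\pm e^{2\ell_\pm}\big(|p_\pm|^2+\Delta\ell_\pm\big)p_\pm .
\]
On $\partial\tom$ we have $X=0$ and $Z=4e^{2s}s^2\lambda^2\Delta\eta\,\nabla\eta$.

Add the two inequalities \eqref{e-pointwise} and integrate against $\chi_\epsilon\in C_c^\infty(\tom;[0,1])$, where $\chi_\epsilon=1$ outside the $\epsilon$-neighborhood of the boundary and $|\nabla\chi_\epsilon|\le C/\epsilon$. We let $\epsilon\to0$ and treat the three parts of $V_++V_-$ separately.
\begin{itemize}
\item The first part contributes nothing in the limit. Indeed, $|X||\nabla\chi_\epsilon|$ is bounded independently of $\epsilon$ and supported in a shrinking layer, and $\nabla y\in L^2(\tom)$.
\item The second part has integrable divergence. Its integral is zero by the weak equation with the test function $\bar ny\in H^1_\Xi(\tom;\mathbb C)$.
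\item The third part contributes at most $C\int_{\partial\tom}e^{2\ell_+}\tau_+^2|y|^2\dd\omega$ in modulus. By the trace theorem in $W^{1,1}$, this is at most $C\|y\|_+^2$.
\end{itemize}
Since $\ell_-\le\ell_+$, the remaining terms with the minus sign are bounded from below by $-C\|y\|_+^2$. As $|\nabla\eta|\ge\kappa$ outside $O$, inequality \eqref{e-L2} follows for large $\lambda$.

\emph{Step 2: general right-hand sides.} We return to the notation $\ell=\ell_+$, $\tau=\tau_+$. For a constant $K\ge1$, the Lax--Milgram lemma gives $y_0\in H^1_\Xi(\tom;\mathbb C)$ with
\[
\int\nabla y_0\cdot\nabla\bar z+(i\xi+K\tau^2)y_0\bar z=F(z)\qquad(z\in H^1_\Xi(\tom;\mathbb C)).
\]
Put $\mathcal D^2=\int e^{2\ell}(\tau^2|\nabla y_0|^2+\tau^4|y_0|^2)$. We test with $z=\tau^2e^{2\ell}y_0$, which satisfies $\|z\|_-\le C\mathcal D$, and take real parts. The mixed term is bounded by $C\int e^{2\ell}\tau^3|y_0||\nabla y_0|$ and is absorbed once $K$ is fixed large enough. Thus $\mathcal D\le C\|F\|_*$.

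Now $y-y_0$ satisfies the hypothesis of Step 1 with $f=K\tau^2y_0$, and it equals $-y_0$ in $O$. Since $\lambda\|y_0\|_+^2\le\mathcal D^2$, inequality \eqref{e-L2} gives $\lambda\|y\|_+^2\le C\mathcal D^2\le C\|F\|_*^2$.
\end{proof}

\section{Tangential regularity}\label{a-tang}

\begin{proof}[Proof of Lemma~\ref{l-tang}]
We work in the coordinates of \S\ref{s-not}, on half-cylinders which shrink in finitely many steps from $\Gamma_5\times(0,2d_0)$ to $U$. There $\partial_\nu=-\partial_3$. Multiplication of $\bar\theta-\theta_e$ and $\vartheta$ by $e^{-\alpha(x')x_3}$ turns the Robin condition into $\partial_3z=0$, which is preserved by tangential difference quotients. The resulting parabolic operators have smooth coefficients. We use two standard local estimates, for $2\le p<\infty$.
\begin{itemize}
\item[(E)] Let $z\in H^1$ solve a conormal problem with H\"older continuous coefficients, right-hand side $\dive f$ and additional boundary datum $g$. Then its $W^{1,p}$ norm on a smaller half-cylinder is at most $C(\|z\|_{L^2}+\|f\|_{L^p}+\|g\|_{L^\infty})$.
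\item[(P)] Let $z$ solve one of the above parabolic equations with right-hand side $f$ and $\partial_3z=0$. Shrink the half-cylinder, and shorten the time interval by $\epsilon\le1$ at the end where the evolution starts. Then $z$, $\nabla z$, $\nabla^2z$ and $\partial_tz$ are bounded in $L^p$ by $C\epsilon^{-C}(\|z\|_{L^p}+\|f\|_{L^p})$.
\end{itemize}
We argue by induction on $k=0,\dots,m$, and write $D^k$ for tangential derivatives of order at most $k$. For $k\ge1$ the estimates are applied to difference quotients of $D^{k-1}$. The commutators with the parabolic operator involve at most two further derivatives of $D^{k-1}z$, which are controlled by the preceding step.

\emph{The reference.} We claim that, for all $p<\infty$, $D^k\bar\varphi\in L^\infty(W^{1,p})$ and $D^k\bar\theta\in L^p(W^{2,p})\cap W^{1,p}(L^p)$. The latter space embeds into $L^\infty(W^{1,p})$. By Lemma~\ref{l-edge} or the preceding step, $D^ka\in L^\infty(L^p)$ for all $p$. In the equation for $D^k\bar\varphi$, the field $f$ consists of products of $D^ka$ and $\nabla D^{k-1}\bar\varphi$ with smooth factors, and it is absent for $k=0$. The boundary datum is bounded because $k\le m$. So (E) gives the claim for $\bar\varphi$. Then $D^k(a|b|^2)\in L^\infty(L^p)$ for all $p$, and (P) gives the claim for $\bar\theta$. Starting from a time between $T_0$ and $\inf J'$, we obtain these bounds on $J'$.

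\emph{The adjoint state.} We claim that $D^k\psi\in L^2(W^{1,p})$ for all $p<6$ and that $D^k\vartheta\in L^2(H^2)\cap H^1(L^2)$, with norms at most $Ch^{-C}N$. By \eqref{e-energy} or the preceding step, $D^k\vartheta\in L^2(L^6)$. In the equation for $D^k\psi$ obtained from \eqref{e-adj2}, the field $f$ consists of products of $D^k\vartheta$ or $\nabla D^{k-1}\psi$ with factors that lie in $L^\infty(L^{p})$ for all finite $p$. Hence $f\in L^2(L^p)$ for all $p<6$, and (E) gives the claim for $\psi$. Then
\[
D^k\big(a'|b|^2\vartheta-a'b\cdot\nabla\psi\big)\in L^2(L^2),
\]
and (P) with $p=2$ and $\epsilon=h/(4m+4)$ gives the claim for $\vartheta$. After $m+1$ steps the time interval still contains $I$. The embedding $H^2(U)\subset W^{1,6}(U)$ and \eqref{e-energy} now give the bound for $M$.
\end{proof}

\end{document}
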